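\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{problem}[thm]{Problem}
\newtheorem{Example}{Example}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{The stabilizability by one scalar gain of a pair of $d\times d$ matrices, one of rank one, is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stability under arbitrary switching is known to be decidable for a pair of rational matrices one of which has rank $1$. We show that the simplest design problem for such pairs is not. There are a fixed (large) dimension $d$ and fixed rational $A,b,c,u$ such that no algorithm decides, given $v\in\Q^d$, whether the joint spectral radius satisfies
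\[
\rho\bigl(\{A+k\,bc^{\top},\,uv^{\top}\}\bigr)<1
\]
for some real number $k$. Equivalently, it is undecidable whether a proportional gain in a single feedback loop can stabilize a linear time-invariant plant while keeping one scalar response below $1$ in modulus. The latter statement also holds in continuous time. In contrast, the discrete-time problem becomes decidable, for every semialgebraic family defined over $\Q$, once an arbitrarily small relative tolerance is allowed in the size of the rank-one matrix.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Let $\bS=\{\rS_1,\rS_2\}\subset\R^{d\times d}$. The fastest growth of products of these matrices is measured by the \emph{joint spectral radius} of G.-C.~Rota and G.~Strang \cite{RS},
\[
\rho(\bS)=\lim_{n\to\infty}\ \max_{(i_1,\dots,i_n)\in\{1,2\}^n}\|\rS_{i_n}\cdots\rS_{i_1}\|^{1/n}.
\]
We call $\bS$ \emph{stable} if $\rho(\bS)<1$. This means that all solutions of $x_{n}=\rS_{i_n}x_{n-1}$ tend to zero, whatever the switching signal. Vectors are columns throughout.

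By the formula of M.A.~Berger and Y.~Wang \cite{BW}, $\rho(\bS)$ is the supremum of $\rho(\rS_{i_n}\cdots\rS_{i_1})^{1/n}$ over all finite words. J.~Lagarias and Y.~Wang \cite{LW} conjectured that the supremum is attained, which is false in general \cite{BM,HMST}. X.~Dai, Y.~Huang, J.~Liu and M.~Xiao \cite{DHLX} proved that it is attained when one matrix has rank $1$, and deduced that stability of such pairs is decidable. Extensions to larger sets were given in \cite{LX,Morris}. Since $\rho(\rS_1^nuv^\top)=|v^\top\rS_1^nu|$, their result can be put as follows.

\begin{thm}[{\cite[Theorem~1.4]{DHLX}, \cite[Corollary~1.4]{Morris}}]\label{crit}
Let $\rS_2=uv^\top$ and $y_n=v^\top\rS_1^nu$. Then $\bS$ is stable if and only if $\rho(\rS_1)<1$ and $|y_n|<1$ for all $n\ge0$.
\end{thm}

One main use of a stability test is to design stable systems. The smallest design problem has one input, one measurement and one gain.

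\begin{problem}[Stabilizability by one gain]\label{prob}
Given $A\in\Q^{d\times d}$ and $b,c,u,v\in\Q^d$, is there $k\in\R$ for which $\{A+kbc^\top,\,uv^\top\}$ is stable?
\end{problem}

Without the second matrix this is the classical root-locus problem. Even with a matrix of gains it is then decidable \cite{ABJ}, although it is NP-hard \cite{Lof} and the gains may need exponentially many digits \cite{ACNT}. With the second matrix, the stabilizing gains form an open set and each rational $k$ can be tested, so a positive answer can always be found by search. However, the examples in \cite[Section~3]{DHLX} show that the optimal word can become arbitrarily long along a one-parameter family. We prove that this difficulty cannot be overcome by any algorithm.

\begin{thm}\label{main}
There are $d\ge2$, $A\in\Q^{d\times d}$ and $b,c,u\in\Q^d$ such that no algorithm decides Problem~\ref{prob} with the nonzero vector $v\in\Q^d$ as its only input.
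\end{thm}

By Theorem~\ref{crit}, this follows from part (1) of the next statement, applied to an undecidable set $H$.

\begin{thm}\label{resp}
Let $H\subset\Z_+=\{0,1,\dots\}$ be computably enumerable. For each of the two conditions below there are a dimension $d$, rational $A,b,c,u$ and a polynomial map $v\colon\Z_+\to\Q^d\setminus\{0\}$ such that $a\in H$ if and only if some $k\in\R$ satisfies that condition:
\begin{enumerate}
\item[\rm(1)] $\rho(A+kbc^\top)<1$ and $|v(a)^\top(A+kbc^\top)^nu|<1$ for all $n\in\Z_+$;
\item[\rm(2)] $A+kbc^\top$ is Hurwitz and $|v(a)^\top e^{t(A+kbc^\top)}u|<1$ for all real $t\ge0$.
\end{enumerate}
\end{thm}

Earlier undecidability theorems for sets of matrices encode a computation in the switching word. This is so for the inequality $\rho(\bS)\le1$ \cite{BT}, and for the recent result on mortality with one variable rank-one matrix \cite{QSDL}. That method is unavailable here, because only the words $\rS_1^n\rS_2$ matter.

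The closest work known to us is that of T.~Karimov \textit{et al.} \cite{KKOW}. They reduce Hilbert's tenth problem to a reachability question for a single matrix, using one real parameter for each unknown. With only one real parameter, C.~Baier \textit{et al.} \cite{Baier} showed that the point-to-point orbit problem is decidable. Theorem~\ref{resp} has one parameter, which moreover enters affinely through a matrix of rank $1$.

Our second result shows that the obstruction lies entirely in the exactness of the threshold.

\begin{thm}\label{gap}
There is an algorithm which, given a rational $\eta>0$ and a semialgebraic set $\mathcal F$ of triples $(\rS_1,u,v)$ defined over $\Q$, returns a true statement from the following two:
\begin{enumerate}
\item[\rm(a)] $\{\rS_1,uv^\top\}$ is stable for some member of $\mathcal F$;
\item[\rm(b)] $\{\rS_1,(1+\eta)uv^\top\}$ is stable for no member of $\mathcal F$.
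\end{enumerate}
For the families of Problem~\ref{prob}, with $d$ and $\eta$ fixed, this can be done in polynomial time.
\end{thm}

Here $\mathcal F$ need not be compact, and $\rho(\rS_1)$ may approach $1$ on it.

The proofs are given in Section~\ref{sec2}, together with the explicit estimate behind Theorem~\ref{gap}. Section~\ref{sec3} contains two examples, and Section~\ref{sec4} some closing remarks.

\section{Stabilizability of a pair of $d\times d$ matrices}\label{sec2}

The proof of Theorem~\ref{resp} has three steps. We first store all the unknowns of a Diophantine equation in one real number $N=1/k$, and let a time variable check them. We then turn this test into a model response whose poles start at distinct points of the unit circle and move with nonzero speed in $k$. Finally, we show that a single feedback loop reproduces this response uniformly in time.

\subsection{Quoted results and conventions}

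Write $\dd{\theta}$ for the distance from $\theta\in\R$ to $2\pi\Z$. Put
\[
\zeta=\tfrac15(3+4i)=e^{i\alpha}.
\]
This number is not an algebraic integer, so it is not a root of unity.

\begin{lem}[Davis--Putnam--Robinson--Matiyasevich; see \cite{Mat}]\label{dprm}
For every computably enumerable $H\subset\Z_+$ there is $U\in\Z[a,z_1,\dots,z_m]$ such that $a\in H$ if and only if $U(a,z_1,\dots,z_m)=0$ has an integer solution.
\end{lem}

\begin{lem}[{A case of \cite[Theorem~3.1]{Baker}}]\label{baker}
There is $B\ge1$ such that $\dd{n\alpha}\ge(2n)^{-B}$ for all integers $n\ge1$.
\end{lem}

Fix $H$ and $U$. Let $D\ge1$ bound the degree of $U$ in $z$, and put
\[
F_a(X_0,\dots,X_m)=X_0^D\,U(a,X_1/X_0,\dots,X_m/X_0).
\]
Below, $O(\Xi)$ denotes a quantity bounded by $(a+2)^C\,\Xi$, and ``$N$ is large'' means that the real number $N$ is at least $(a+2)^C$. In both cases $C$ is independent of $a$, of $N$ and of the time variable. When $a\in H$ we fix a solution $z$ and let $N\to\infty$; the terms $o(\cdot)$ may then depend on $a$ and $z$.

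\subsection{A test function}

Put $s=D+4$, $J=s(m+2)$ and $\beta=2(D+2)(m+2)+2D+3$. For $\tau\ge0$ define
\[
\xi_j=N\sin\bigl(N^{s(j+1)}\tau\bigr)\ \ (0\le j\le m),\qquad
\sigma=N^J(1-2e^{-\tau}),\qquad
\Pi=\sigma\prod_{j=0}^m(\sigma-\xi_j),
\]
\[
T_a(N,\tau)=2+N^\beta\Pi^2-(\xi_0-6)^2-3F_a(\xi)^2-N^{2D+2}\bigl(1-\cos N^J\tau\bigr).
\]
Coding several numbers by sines of powers of one number is an idea of D.~Richardson \cite{Rich}. A product like $\Pi$ is used as an integrality test in \cite{KKOW}.

\begin{lem}\label{test}
\begin{enumerate}
\item[\rm(1)] If $a\notin H$, then for every large $N$ there is $\tau\in[0,1]$ with $T_a(N,\tau)\le-1$.
\item[\rm(2)] If $a\in H$, then there are arbitrarily large $N$ with $T_a(N,\tau)\ge1$ for all $\tau\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\tau_0=\log2$ and $X_j=\xi_j(\tau_0)$. The set $I=\{\tau:|\sigma|\le2N\}$ is an interval around $\tau_0$, contained in $[0,1]$ for large $N$. On $I$ we have $\tau-\tau_0=\sigma N^{-J}+O(N^{2-2J})$. Hence
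\begin{equation}\label{window}
N^J\tau=N^J\tau_0+\sigma+O(N^{-D-2}),\qquad \xi_j=X_j+O(N^{-D-2})\qquad(\tau\in I).
\end{equation}

(1) Suppose that $T_a>-1$ on $I$. At every zero of $\Pi$ in $I$ we then have
\[
|\xi_0-6|<2,\qquad |F_a(\xi)|<1,\qquad \dd{N^J\tau}=O(N^{-D-1}).
\]
One such zero is $\tau_0$. Since $|\xi_j|\le N$, each $\sigma-\xi_j$ also vanishes somewhere in $I$. Comparing these zeros with $\tau_0$ by means of \eqref{window} gives $\dd{X_j}=O(N^{-D-1})$.

So $X=2\pi z+O(N^{-D-1})$ with $z\in\Z^{m+1}$, and $z_0=1$ because $4<X_0<8$. The gradient of $F_a$ is $O(N^{D-1})$ on $[-2N,2N]^{m+1}$. Therefore
\[
(2\pi)^D|U(a,z_1,\dots,z_m)|=|F_a(2\pi z)|\le1+O(N^{-2}).
\]
For large $N$ the integer $U(a,z_1,\dots,z_m)$ must vanish, contrary to $a\notin H$.

(2) Fix a solution $z_1,\dots,z_m$, put $z_0=1$, and let $L\to\infty$. For $0\le j\le m+1$, the phase $N^{s(j+1)}\tau_0$ increases by at least $2\pi$ when $N$ crosses a subinterval of $[L,2L]$ of length $2L^{1-s(j+1)}$.

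Start from $N=L$. For $j=0,\dots,m$ in turn, increase $N$ by at most $2L^{1-s(j+1)}$ so that $X_j=2\pi z_j$. Then increase it by at most $2L^{1-J}$ so that $N^J\tau_0\in2\pi\Z$. We have $dX_j/dN=O(L^{s(j+1)})$, and the moves after the $j$th one total $O(L^{1-s(j+2)})$. Thus the final $N$ satisfies
\[
X=2\pi z+O(N^{-D-3}),\qquad \dd{N^J\tau_0}=0 .
\]
Let $\tau\ge0$. If all $m+2$ factors of $\Pi$ have modulus at least $N^{-D-2}$, then $N^\beta\Pi^2\ge N^{2D+3}$. The negative terms of $T_a$ are $O(N^{2D+2})$, so $T_a\ge1$.

Otherwise $\tau\in I$. By \eqref{window}, each of $\xi-2\pi z$, $\dd{\sigma}$ and $\dd{N^J\tau}$ is $O(N^{-D-2})$. Hence $T_a\ge2-(2\pi-6)^2-o(1)\ge1$.
\end{proof}

\subsection{A model response}

Expanding $T_a$ in exponentials gives
\[
T_a(N,\tau)=\re\sum_{j=1}^{j_0}t_j(a,N)\,e^{\omega_j(N)\tau}.
\]
Here $t_j\in\Q(i)[a,N]$ and $\omega_j\in\Q(i)[N]$, with $\re\omega_j(N)\le0$ for real $N$. Fix an integer $\nu\ge1$ which bounds the degrees in $N$ of all these polynomials and satisfies $\sum_j|t_j|(1+|\omega_j|)\le N^\nu$ for large $N$. Then $|T_a|$ and $|\partial_\tau T_a|$ are at most $N^\nu$. Put
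\[
k=1/N,\qquad \delta=k^{\nu+2},\qquad \gamma=k\delta^2=k^{2\nu+5},\qquad \kappa=1/(2B+2),
\]
and fix an integer $K$ with $2\kappa K\ge\nu+3$.

We need two auxiliary functions. The first is a carrier wave with flat crests and no constant term:
\[
f(\varphi)=\frac{\int_0^{\sin\varphi}(1-x^2)^K\,dx}{\int_0^1(1-x^2)^K\,dx}
=\sum_{h\ \mathrm{odd},\ |h|\le2K+1}f_he^{ih\varphi},\qquad f_h\in\Q(i).
\]
It has the sign of $\sin\varphi$, and $1-|f(\varphi)|$ lies between two positive constant multiples of $|\cos\varphi|^{2K+2}$.

The second serves to separate the terms of $T_a$ in frequency:
\[
g_j(w)=w^{2Kj}\sum_{r=0}^{2K-1}\binom{-2Kj}{r}(w-1)^r\qquad(1\le j\le j_0).
\]
The polynomial $g_j-1$ is divisible by $(w-1)^{2K}$, and the exponents occurring in $g_j$ lie in $[2Kj,\,2K(j+1)-1]$.

For $n\in\Z_+$ let $w_n=e^{i(4K+4)\alpha n}$, and define
\begin{align}
\widetilde T_n&=\re\sum_{j}t_j(a,N)\,g_j(w_n)\,e^{\omega_j(N)\delta n}+N^{\nu+1}|w_n-1|^{2K},\notag\\
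Z_n&=f\bigl((\alpha+k)n\bigr)\,e^{-\gamma n}\,\bigl(1-\delta\widetilde T_n\bigr).\label{Z}
\end{align}
The factors $g_j(w_n)$ change the sum by $O(N^\nu|w_n-1|^{2K})$. So for large $N$,
\begin{equation}\label{sandwich}
0\le\widetilde T_n-T_a(N,\delta n)\le2N^{\nu+1}|w_n-1|^{2K},\qquad \delta\widetilde T_n=O(k).
\end{equation}

\begin{lem}\label{model}
\begin{enumerate}
\item[\rm(1)] If $a\notin H$, then for every large $N$ there is $n\ge N$ with $Z_n\ge1+\delta/2$.
\item[\rm(2)] If $a\in H$, then there are arbitrarily large $N$ such that $|Z_n|\le1-\delta$ for all $n$, and $|Z_n|\le1-\sqrt k$ for $n\le\log^2N$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $Q=\lceil N^\kappa\rceil$. By Dirichlet's theorem and Lemma~\ref{baker}, there is $1\le n_1\le Q$ with $(2Q)^{-B}\le\dd{n_1\alpha}\le2\pi/Q$. Start from any integer and advance in steps of $n_1$. Within distance $O(Q^{B+1})=O(\sqrt N)$ we meet an $n$ with $\dd{n\alpha}\le2\pi/Q$.

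Take $\tau$ from Lemma~\ref{test}(1). Choose a real $t$ with $N\le t-\tau/\delta\le(1+2\pi)N$ and $kt\in\pi/2+2\pi\Z$. Then choose an integer $n\ge t$ with $n-t=O(\sqrt N)$ and $\dd{n\alpha}=O(N^{-\kappa})$. We get $\dd{(\alpha+k)n-\pi/2}=O(N^{-\kappa})$, and so
\[
f((\alpha+k)n)=1-O(k\delta),\qquad |w_n-1|^{2K}=O(k\delta).
\]
Also $\delta n=\tau+O(N^{-\nu-1})$. This gives $\gamma n=O(k\delta)$ and, by \eqref{sandwich}, $\widetilde T_n\le-1+O(k)$. Hence $Z_n\ge1+\delta-O(k\delta)$.

(2) Take $N$ from Lemma~\ref{test}(2). By \eqref{sandwich}, $0<1-\delta\widetilde T_n\le1-\delta$. Thus $|Z_n|\le(1-\delta)|f((\alpha+k)n)|$, which gives the first bound and $Z_0=0$.

For $1\le n\le\log^2N$, Lemma~\ref{baker} applied to $4n$ shows that $n\alpha$ is at distance at least $(8n)^{-B}/4$ from $\pi/2+\pi\Z$. Since $kn\le N^{-1}\log^2N$, the number $1-|f((\alpha+k)n)|$ exceeds a fixed negative power of $\log N$. In particular it exceeds $\sqrt k$.
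\end{proof}

\begin{lem}\label{modes}
There is a finite set $\Lambda=-\Lambda$ of odd integers such that
\[
Z_n=\sum_{l\in\Lambda}\chi_l(a,k)\,e^{(il\alpha+\mu_l(k))n},\qquad \chi_l\in\Q(i)[a,k],\quad\mu_l\in\Q(i)[k].
\]
Moreover $\mu_l(0)=0$, $\mu_l'(0)\neq0$, and $\re\mu_l(k)\le-\gamma$ for $k>0$. Replacing $l$ by $-l$ conjugates the coefficients of $\chi_l$ and $\mu_l$.
\end{lem}

\begin{proof}
Expand $1-\delta\widetilde T_n$ in terms $w_n^re^{\omega\delta n}$. The terms with $\omega=0$ coming from $1-k|w_n-1|^{2K}$ have $|r|\le K$. Those coming from $\omega_j$ have $r\in[2Kj,2K(j+1)-1]$, and their conjugates have $-r$ in that range. These ranges are disjoint, so $r$ determines $\omega$.

Multiplication by the $h$th harmonic of $f$ and by $e^{-\gamma n}$ gives
\[
l=h+(4K+4)r,\qquad \mu_l(k)=ihk+k^{\nu+2}\omega(1/k)-k^{2\nu+5}.
\]
As $|h|\le2K+1$, the integer $l$ determines $h$ and $r$. Finally, $h\ne0$, the expressions $k^{\nu+2}t_j(a,1/k)$ are polynomials, and $k^{\nu+2}\omega(1/k)$ is a polynomial divisible by $k^2$.
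\end{proof}

\subsection{Realization by one feedback loop}

Put $R=3\nu+8$ and $p(x)=\prod_{l\in\Lambda}(1-\zeta^lx)$. This polynomial has rational coefficients and simple zeros.

\begin{lem}\label{real}
There are $q\in\Q[x]$, with $q\equiv x\pmod{x^2}$, and $W_a,V_a\in\Q[a,x]$ such that for large $N$ the following hold.
\begin{enumerate}
\item[\rm(1)] $p-kq$ has no zero in the disc $|x|\le1$.
\item[\rm(2)] The $n$th Taylor coefficient of $Y=W_a/(p-kq)-V_a$ is $Z_n+O(k\delta)+O(k2^{-n})$.
\item[\rm(3)] The $n$th Taylor coefficient of $G=p^{R+1}/(p-kq)-p^R$ is $O(k^{R+1})+O(k2^{-n})$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x_l(k)=\zeta^{-l}e^{-\mu_l(k)}$. Since $\mu_l'(0)\ne0$, this function has a local inverse $k_l(x)$ near $x=\zeta^{-l}$. The inverse has a simple zero there, and its Taylor coefficients lie in $\Q(i)$. In particular $p/k_l$ is holomorphic at $\zeta^{-l}$.

Let $q$ and $W_a$ be the Hermite interpolation polynomials of least degree with $q\equiv x\pmod{x^2}$ and, for every $l\in\Lambda$,
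\[
q\equiv p/k_l,\qquad W_a\equiv-x\,(p'-k_lq')\,\chi_l(a,k_l)\pmod{(x-\zeta^{-l})^R}.
\]
The data lie in $\Q(i)[a]$ and are symmetric under conjugation. By uniqueness, $q\in\Q[x]$ and $W_a\in\Q[a,x]$. Let $V_a$ be the quotient of $W_a$ on division by $p$.

By construction $(p-kq)(x_l(k))=O(k^{R+1})$. Hence $p-kq$ has a simple zero $\tilde x_l=x_l(k)+O(k^{R+1})$. By Rouch\'e's theorem these are all its zeros in $|x|\le2$. Since $|x_l|^{-1}\le e^{-\gamma}$ and $R+1>2\nu+5$, both $|x_l|^{-1}$ and $|\tilde x_l|^{-1}$ are at most $1-\gamma/2$. This proves (1).

By the residue theorem, the $n$th coefficient of $W_a/(p-kq)$ equals
\[
\sum_{l\in\Lambda}\tilde\chi_l\,\tilde x_l^{-n}+\frac1{2\pi i}\oint_{|x|=2}\frac{W_a(x)\,dx}{(p-kq)(x)\,x^{n+1}},
\qquad
\tilde\chi_l=\frac{-W_a(\tilde x_l)}{\tilde x_l\,(p'-kq')(\tilde x_l)}.
\]
The interpolation conditions give $\tilde\chi_l=\chi_l(a,k)+O(k^R)$. Uniformly in $n$,
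\[
|\tilde x_l^{-n}-x_l^{-n}|\le n(1-\gamma/2)^{n-1}O(k^{R+1})=O(k^{R+1}/\gamma)=O(k\delta).
\]
So the sum is $Z_n+O(k\delta)$. The integral term differs by $O(k2^{-n})$ from its value at $k=0$, and that value is the $n$th coefficient of $V_a$. This proves (2).

For (3), use the same formula with the numerator $p^{R+1}$. Its quotient by $p$ is $p^R$, and $p(\tilde x_l)^{R+1}=O(k^{R+1})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{resp}(1)}]
Let $N_a=(a+2)^{C_0}$, with an integer $C_0$ to be chosen. For every real $k$ define $(y_n)$ by
\begin{equation}\label{out}
\sum_{n\ge0}y_nx^n=x-2N_aG+x^2Y=\frac{W^\sharp}{p-kq}+V^\sharp,
\end{equation}
where $W^\sharp=x^2W_a-2N_ap^{R+1}$ and $V^\sharp=x+2N_ap^R-x^2V_a$ lie in $\Q[a,x]$.

Choose $d_0$ larger than the degrees in $x$ of $p,q,W^\sharp,V^\sharp$. Let $\mathrm L$ be the $d_0\times d_0$ lower shift matrix. Let $\mathbf p,\mathbf q$ list the coefficients of $x,\dots,x^{d_0}$ in $p,q$. Let $\mathbf w,\mathbf v$ list those of $1,\dots,x^{d_0-1}$ in $W^\sharp,V^\sharp$. Put
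\[
A=\begin{bmatrix}\mathrm L-e_1\mathbf p^\top&0\\0&\mathrm L\end{bmatrix},\quad
b=\begin{bmatrix}e_1\\0\end{bmatrix},\quad
c=\begin{bmatrix}\mathbf q\\0\end{bmatrix},\quad
u=\begin{bmatrix}e_1\\e_1\end{bmatrix},\quad
v(a)=\begin{bmatrix}\mathbf w\\\mathbf v\end{bmatrix}.
\]
The first block of $(A+kbc^\top)^nu$ lists the coefficients of $x^n,x^{n-1},\dots$ in $1/(p-kq)$. The second block is $\mathrm L^ne_1$. Consequently
\[
y_n=v(a)^\top(A+kbc^\top)^nu,\qquad \det\bigl(I-x(A+kbc^\top)\bigr)=p-kq .
\]
Since $G=kqp^R/(p-kq)\equiv kx\pmod{x^2}$, we have
\[
y_0=0,\qquad y_1=1-2N_ak\qquad\text{for all }k\in\R.
\]
So $v(a)\ne0$, and $|y_1|<1$ exactly when $0<k<1/N_a$.

\textbf{Case I: $a\notin H$.} Let $0<k<1/N_a$. As $N_ak<1$, Lemma~\ref{real} gives
\[
y_{n+2}=Z_n+O(k\delta)\qquad(n\ge N),
\]
with a constant that does not depend on $C_0$. Fix $C_0$ so that $N>N_a$ is large enough for Lemmas~\ref{model} and~\ref{real} and makes this error smaller than $\delta/2$. Lemma~\ref{model}(1) then yields $y_{n+2}>1$ for some $n$. Thus no real $k$ satisfies condition~(1).

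\textbf{Case II: $a\in H$.} Let $N\to\infty$ through the values in Lemma~\ref{model}(2). With $C_0$ now fixed,
\[
y_{n+2}=Z_n+O(k\delta)+O(k2^{-n}).
\]
For $n\le\log^2N$ this has modulus at most $1-\sqrt k+O(k)<1$. For $n>\log^2N$ we have $2^{-n}\le\delta$, so the modulus is at most $1-\delta+O(k\delta)<1$. Also $|y_1|<1$, and $\rho(A+kbc^\top)<1$ by Lemma~\ref{real}(1). So $k=1/N$ satisfies condition~(1).
\end{proof}

This also proves Theorem~\ref{main}. It has the following quantitative consequence.

\begin{cor}\label{nobound}
Take the data just constructed, with $H$ undecidable.
\begin{enumerate}
\item[\rm(1)] No computable function of $a$ bounds, for all $a\in H$, the least denominator of a rational stabilizing gain.
\item[\rm(2)] There is no computable $r\colon\Z_+\to\Q\cap(0,1)$ such that every $a\in H$ has a stabilizing gain with $\rho(A+kbc^\top)\le r(a)$.
\end{enumerate}
\end{cor}

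\begin{proof}
The stabilizing gains form an open subset of $(0,1)$. A bound as in (1) would leave finitely many rational gains, each of which can be tested. This would decide $H$.

Given $r$ as in (2), consider the compact semialgebraic set of $k\in[0,1]$ with $\rho(A+kbc^\top)\le r(a)$. The powers of $A+kbc^\top$ tend to zero uniformly on it. Using Tarski's algorithm \cite{Tarski}, search for a power whose Frobenius norm is at most $1/2$ on the whole set. This gives a computable time after which $|y_n|<1$ there. The finitely many remaining inequalities are decided by Tarski's algorithm, which would again decide $H$.
\end{proof}

\subsection{Continuous time}

\begin{proof}[\textbf{Proof of Theorem~\ref{resp}(2)}]
In \eqref{Z} take $\alpha=1$ and replace $n$ by a real $t\ge0$. Call the result $Z(t)$. Lemma~\ref{modes} and the first bound of Lemma~\ref{model}(2) hold with the same proofs. So does Lemma~\ref{model}(1), where the time is now simply chosen in $2\pi\Z$.

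Put $p_0(z)=\prod_{l\in\Lambda}(z-il)$, $D_0=R|\Lambda|+2$ and $p=(z+3)^{D_0}p_0$. Let $k_l(z)$ be the local inverse of $k\mapsto il+\mu_l(k)$. Define $q\in\Q[z]$ and $W_a\in\Q[a,z]$, of degree less than $D_0$, by $q\equiv z-1\pmod{(z-1)^2}$ and
\[
q\equiv p/k_l,\qquad W_a\equiv(p'-k_lq')\,\chi_l(a,k_l)\pmod{(z-il)^R}.
\]
For small $|k|$, the zeros of $p-kq$ are the points $il+\mu_l(k)+O(|k|^{R+1})$ together with $D_0$ points inside the circle $|z+3|=1$. Let $V_a$ be the principal part of $W_a/p$ at $-3$. Define the strictly proper functions
\[
Y=\frac{W_a}{p-kq}-V_a,\qquad G=\frac{p_0^{R+1}}{p-kq}-\frac{p_0^{R}}{(z+3)^{D_0}} .
\]
Compute their inverse Laplace transforms by residues as in Lemma~\ref{real}, with the circle $|z+3|=1$ in place of $|x|=2$. For small $k>0$ they are
\[
Z(t)+O(k\delta)+O(ke^{-2t})\qquad\text{and}\qquad O(k^{R+1})+O(ke^{-2t}).
\]
Let $E$ be the Laplace transform of $e^{-t}f(t)$. Because $q(1)=0$ and $q'(1)=1$,
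\[
(Y-E)'(1)=\lambda_0+\lambda_1k,\qquad G'(1)=\theta k,
\]
with $\lambda_0,\lambda_1\in\Q[a]$ and $\theta=p_0(1)^{R+1}/p(1)^2\ne0$. Put $N_a=(a+2)^{C_0}$ and $M_a=(N_a(2+\lambda_0^2)-\lambda_1)/\theta$. Let $y(t)$ have the Laplace transform $Y-E+M_aG$.

This transform is a strictly proper fraction with denominator $p-kq$, plus one with the fixed Hurwitz denominator $(z+3)^{D_0}\prod_h(z+1-ih)$. Both numerators lie in $\Q[a,z]$. Two companion blocks therefore give $y(t)=v(a)^\top e^{t(A+kbc^\top)}u$, with data of the required form.

Suppose that $k$ satisfies condition (2). Then
\[
\bigl|\lambda_0+kN_a(2+\lambda_0^2)\bigr|=\Bigl|\int_0^\infty te^{-t}y(t)\,dt\Bigr|\le1 .
\]
Hence $|k|<1/N_a$, and $M_ak=O(1)$ independently of $C_0$. Take $C_0$ large. Since $\re\mu_1(k)=-k^{2\nu+5}$, the Hurwitz property forces $k>0$. For $t\ge N$ we then have $y(t)=Z(t)+O(k\delta)$. By Lemma~\ref{model}(1), $a\in H$.

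Conversely, let $a\in H$, and let $N\to\infty$ through values with $|Z|\le1-\delta$. From $Z(t)=f(t)+O(k(1+t))$ we obtain
\[
y(t)=(1-e^{-t})Z(t)+O(k\delta)+O\bigl(k(1+t)e^{-t}\bigr).
\]
The first term has modulus at most $1-\max\{\delta,e^{-t}\}$. The errors are $o(\max\{\delta,e^{-t}\})$ uniformly in $t$, as one sees separately for $t\le\sqrt N$ and $t>\sqrt N$. So $|y(t)|<1$ for all $t\ge0$. All zeros of $p-kq$ have negative real part, and condition (2) holds.
\end{proof}

\subsection{An estimate with no search over words}

Let $\rho(\rS_1)<1$ and $y_n=v^\top\rS_1^nu$. For an integer $\ell\ge1$ and $0\le r<1$, put
\[
M_\ell(r)=(1-r)\sum_{n\ge0}r^ny_n^{2\ell}=(1-r)\,(v^{\otimes2\ell})^\top\bigl(I-r\,\rS_1^{\otimes2\ell}\bigr)^{-1}u^{\otimes2\ell},
\]
and let $\Phi_\ell=\sup_{0\le r<1}M_\ell(r)^{1/(2\ell)}$. Since $M_\ell$ is a rational function, $\Phi_\ell$ is a semialgebraic function of $(\rS_1,u,v)$.

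Kronecker powers were used to approximate the joint spectral radius in \cite{BN}. The averaging argument below is that of P.~Borwein and T.~Erd\'elyi \cite{BE} for shift-invariant spaces.

\begin{thm}\label{formula}
If $\rho(\rS_1)<1$ and $\Delta=\binom{\ell+d-1}{d-1}$, then
\[
\Phi_\ell\le\max_{n\ge0}|y_n|\le(6\Delta)^{1/(2\ell)}\,\Phi_\ell .
\]
\end{thm}

\begin{proof}
The first inequality holds because $M_\ell(r)$ is an average of the numbers $y_n^{2\ell}$.

Let $\mathcal V$ be the space of sequences $t\mapsto P(\rS_1^tu)$, where $P$ is a real form of degree $\ell$. It has dimension at most $\Delta$ and is invariant under the forward shift. Fix $n$, and let $(\psi_\iota)$ be an orthonormal basis of the restriction of $\mathcal V$ to $\{0,\dots,n\}$. Since $\sum_{j=0}^n\sum_\iota\psi_\iota(j)^2\le\Delta$, some $j\le n$ has $\sum_\iota\psi_\iota(j)^2\le\Delta/(n+1)$. By the Cauchy--Schwarz inequality,
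\[
g(j)^2\le\frac{\Delta}{n+1}\sum_{t=0}^ng(t)^2\qquad\text{for all }g\in\mathcal V .
\]
Apply this to $g(t)=y_{t+n-j}^{\ell}$. With $r=2n/(2n+1)$ we have $r^t\ge1/e$ for $t\le2n$. Therefore
\[
y_n^{2\ell}\le\frac{\Delta}{n+1}\sum_{t=0}^{2n}y_t^{2\ell}\le\frac{e\Delta(2n+1)}{n+1}M_\ell(r)\le6\Delta\,\Phi_\ell^{2\ell}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{gap}}]
As $\Delta$ grows polynomially in $\ell$, we can find $\ell$ with $6\Delta\le(1+\eta)^{2\ell}$. Use Tarski's algorithm to decide whether some member of $\mathcal F$ has $\rho(\rS_1)<1$ and $(1+\eta)\Phi_\ell<1$.

If so, that member has $\max_n|y_n|<1$, and (a) holds by Theorem~\ref{crit}. If not, every member with $\rho(\rS_1)<1$ has $(1+\eta)\max_n|y_n|\ge1$, and (b) holds.

For Problem~\ref{prob} with $d$ and $\eta$ fixed, the condition tested is one fixed first-order formula in the entries of $A,b,c,u,v$. It is equivalent to a fixed quantifier-free formula, which can be evaluated at rational data in polynomial time.
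\end{proof}

\section{Illustrative examples}\label{sec3}

The first example shows how a stability condition can detect integers.

\begin{Example}
For $0<k<1$ put $\lambda=1-k$ and
\[
\rS_1=\begin{bmatrix}\lambda&0\\0&\lambda^2\end{bmatrix},\qquad
\rS_2=\Bigl(4+\frac{k^2}{4}\Bigr)\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.
\]
\end{Example}

\noindent Here $y_n=(1+k^2/16)\bigl(1-(1-2\lambda^n)^2\bigr)\ge0$. Define $t>0$ by $\lambda^t=1/2$. If $t$ is an integer, then $y_t>1$ and the pair is unstable. If $t-1/2$ is an integer, then $|1-2\lambda^n|\ge1-\sqrt\lambda\ge k/2$ for all $n$. In that case $y_n\le(1+k^2/16)(1-k^2/4)<1$, and the pair is stable. So the stable parameters form infinitely many intervals accumulating at $0$.

The second example is a damped form of \cite[Example~5]{DHLX}.

\begin{Example}
For $0<\lambda<1$ and $\varepsilon>0$ let
\[
\rS_1=\lambda\begin{bmatrix}1&\varepsilon\\0&1\end{bmatrix},\qquad
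\rS_2=\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.
\]
\end{Example}

\noindent Now $y_n=\varepsilon n\lambda^n$, whose maximum occurs near $n=1/(1-\lambda)$. We have
\[
M_1(r)=\varepsilon^2(1-r)\,\frac{r\lambda^2(1+r\lambda^2)}{(1-r\lambda^2)^3}.
\]
As $\lambda\to1$,
\[
\max_n y_n\sim\frac2e\cdot\frac{\varepsilon}{1-\lambda^2},\qquad
\Phi_1\sim\sqrt{\frac8{27}}\cdot\frac{\varepsilon}{1-\lambda^2}.
\]
The ratio tends to about $1.35$. Thus $\ell=1$ already estimates the peak within a bounded factor, although the time of the peak tends to infinity.

\section{Concluding remarks}\label{sec4}

For rational pairs containing a matrix of rank $1$, the following is now known.
\begin{itemize}
\item Stability of a given pair is decidable \cite{DHLX}.
\item Stabilizability by one scalar gain is undecidable in some fixed dimension (Theorem~\ref{main}).
\item Stabilizability within a semialgebraic family is decidable up to any prescribed relative tolerance in the rank-one matrix (Theorem~\ref{gap}).
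\end{itemize}

Every pair used in the proof of Theorem~\ref{main} has the spectral finiteness property. So finite-step realizability at each parameter value does not yield a finite design procedure.

The dimension in Theorem~\ref{main} comes from a universal Diophantine equation and is very large. We do not know the least dimension in which Problem~\ref{prob} is undecidable. Our construction also does not settle the case of full state feedback, where the whole vector $c$ may be chosen.

\end{document}
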